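# Certified Plans with Minimal Movement in Distributionally Robust Optimization over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Robust Optimization (DRO) over time recomputes a decision whenever a new scenario is observed, together with a guarantee on its expected cost. Since revising a plan is expensive, we ask how far the decisions must move over $T$ rounds if none of these guarantees may be weakened. Re-solving in every round causes a total movement of $\Theta(\sqrt T)$ in the worst case. We show that the necessary movement is only polylogarithmic, and that its order depends on the shape of the ambiguity sets. For the sets of Aigner et al. (2023), it is $\Theta(\log^{3/2}T)$ with confidence intervals, and $\Theta(\log^{5/2}T)$ with $\ell_2$-norm or kernel sets on at least three scenarios. The upper bounds are attained by online algorithms, uniformly over all bounded problems, including nonconvex and mixed-integer ones. The lower bounds hold even for a planner who knows all future observations.

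## 1 Introduction

Many planning problems are solved repeatedly while data on their uncertain parameters accumulate. Aigner et al. (2023) model this by a sequence of DRO problems whose ambiguity sets shrink and, with high probability, all contain the true distribution. Each optimal value is then a valid bound on the true expected cost of the corresponding decision.

In applications such as routing or the assignment of landing windows, it also matters how much the plan is revised. In the routing experiment of Aigner et al., the route changes only a handful of times in 5000 rounds. Their analysis bounds the path length of the distributions, but not that of the decisions. Indeed, when two decisions are nearly tied, the robust optimum follows the sampling noise back and forth.

In this article, we determine how much of this movement is needed to keep the guarantees. Almost all of it can be avoided, because the earlier ambiguity sets remain valid and can certify a decision that the current set alone cannot.

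#### Problem Statement.

Let $\mathcal S=\{1,\dots,d\}$, $d\ge2$, be the scenario set and $\mathcal P_0$ the probability simplex. We observe i.i.d. scenarios $s_1,s_2,\dots$ from a distribution $p^*$ with $p_{\min}:=\min_k p^*_k>0$. A decision $x\in\mathcal X$ is identified with its cost vector $y=(f(x,k))_{k\in\mathcal S}$. We assume only that the set $\mathcal Y$ of cost vectors is nonempty and compact, and we scale it to lie in $[-1,1]^d$.

Fix a norm $\|\cdot\|$ on $V=\{v\in\mathbb R^d:\sum_kv_k=0\}$ with unit ball $B$. With $\hat p_t$ the empirical distribution, the ambiguity sets are
$$\mathcal P_t=(\hat p_t+\epsilon_tB)\cap\mathcal P_0,\qquad \epsilon_t=\mu_t/\sqrt t,$$
where $\mu_t$ grows slowly (Section 2.1). Write $\sigma_{\mathcal P}(y)=\sup_{p\in\mathcal P}\langle p,y\rangle$. After $t$ observations, the robust problem is
$$\widehat J_t=\min_{y\in\mathcal Y}\sigma_{\mathcal P_t}(y).\tag{DRO$_t$}$$
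We denote by $\bar y_t$ an optimal solution, with ties broken by any rule based on the observations so far. On the coverage event $\mathcal C=\{p^*\in\mathcal P_t\text{ for all }t\}$, its true expected cost is at most $\widehat J_t$.

A *plan* is a random sequence $y_1,y_2,\dots$ in $\mathcal Y$. We call it *certified* if
$$\sigma_{\mathcal Q_t}(y_t)\le\widehat J_t\quad\text{for all }t,\qquad\text{where }\mathcal Q_t=\mathcal P_1\cap\dots\cap\mathcal P_t.\tag{1}$$
This is exactly the condition under which coverage up to round $t$ implies the same guarantee $\langle p^*,y_t\rangle\le\widehat J_t$. The *movement* of a plan is
$$M_T=\sum_{t<T}\|y_{t+1}-y_t\|_\infty .$$
If the unscaled costs are integers in $[-G,G]$, the cost vector changes at most $GM_T$ times. We study the expected movement on the coverage event, $\mathbb E[M_T;\mathcal C]:=\mathbb E[M_T\mathbf 1_{\mathcal C}]$. Its worst case over $\mathcal Y$ turns out to be as follows.

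| Plan | Unit ball $B$ | General radii | Radii of Aigner et al. |
|---|---|---|---|
| Re-solving, $y_t=\bar y_t$ | any | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| Best certified plan | polytope | $\Theta(\mu_T\log T)$ | $\Theta(\log^{3/2}T)$ |
| Best certified plan | ellipsoid, $d\ge3$ | $\Theta(\mu_T\log^2T)$ | $\Theta(\log^{5/2}T)$ |

For every other norm, the optimal rate lies between those in the last two rows.

#### Related Work.

DRO with streaming data has been studied by Li and Martínez (2021), Aigner et al. (2023), Wang and Stellato (2025) and Chen et al. (2026). These works provide performance certificates, regret bounds and convergence rates. To our knowledge, the movement needed to maintain the certificates has not been considered.

In online learning, random perturbations are a standard source of stability. They give $O(\sqrt T)$ movement for linear losses (Kalai and Vempala, 2005; Devroye et al., 2013) and for nonconvex ones (Suggala and Netrapalli, 2020). Lemmas 2.1 and 2.2 adapt this idea, with the sampling noise as the perturbation. The $\sqrt T$ lower bound for re-solving reflects the classical count of sign changes of a random walk (Feller, 1968, Chapter III). The first row of the table thus serves as a baseline.

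For i.i.d. losses, a sparse update schedule nearly preserves the order of the regret with $O(\log T)$ or even $O(\log\log T)$ switches (Sherman and Koren, 2021; Cesa-Bianchi et al., 2013). Likewise, re-solving (DRO$_t$) only at powers of two suffices if a constant factor in the radius may be lost. Requirement (1) allows no such loss, and our lower bounds show that these schedules cannot meet it in general. Sarkar and Chakrabartty (2026) bound movement under adversarially nested feasible sets. Their results rely on strong convexity or linear growth of a convex objective.

Our two algorithms use familiar devices. Running intersections are standard for confidence sequences (Darling and Robbins, 1967; Howard et al., 2021). Keeping an incumbent until its score is beaten also underlies the Ladder of Blum and Hardt (2015), which requires improvement by a margin. We use no margin. The extra logarithm for ellipsoids is a discrete counterpart of the Cauchy process that Spitzer (1958) found by observing planar Brownian motion at passage times.

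#### Contribution.

The main results are the following.

*An Algorithm for Every Norm.* Keeping the decision with the best certificate so far has movement $O(\mu_T\log^2T)$ (Theorem 3.1).

*A Better Algorithm for Polytopes.* Optimizing over an intersection of recent ambiguity sets has movement $O(\mu_T\log T)$. It solves only $O(\mu_T\sqrt T)$ robust problems, each of the original size (Theorem 3.3).

*Matching Lower Bounds.* A fixed problem with two decisions forces movement $\Omega(\mu_T\log T)$ for every norm (Theorem 4.1). For ellipsoids with $d\ge3$, a fixed nonconvex problem forces $\Omega(\mu_T\log^2T)$ (Theorem 4.4). Hence equivalent norms, which give the same statistical rate, can require different orders of movement.

#### Outline

Section 2 states the assumptions and the basic stability estimates. Section 3 analyzes the two algorithms, and Section 4 proves that they are optimal. Proofs of auxiliary lemmas are collected in the Appendix.

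## 2 Data-Driven DRO and Its Stability

### 2.1 Ambiguity Sets

For $\gamma\in(0,1)$, let $\mathcal C_\gamma\subseteq\mathcal C$ be the event that $\|\hat p_t-p^*\|\le(1-\gamma)\epsilon_t$ for all $t$. We make two assumptions.

**(A1)** The sequence $\mu_t>0$ is nondecreasing and unbounded, with $\mu_t=O(\sqrt{\log t})$ and $\mu_{t+1}/\mu_t=1+O(1/(t\log t))$.

**(A2)** $\mathbb P(\mathcal C_\gamma)>0$ for some $\gamma\in(0,1)$.

Assumption (A2) is needed only for the lower bounds. Any sequence with $\mathbb P(\mathcal C)>0$ satisfies it after its radii are multiplied by any factor larger than one.

With $\delta_t=6\delta/(\pi^2t^2)$, the three families of Aigner et al. take the following form.

- *Confidence intervals* use the maximum norm and $\mu_t=z_{\delta_t/2}/2$, where $z_a$ is the upper $a$-quantile of the standard normal law. Here $B$ is a polytope.
- *$\ell_2$-norm sets* use $\mu_t=\sqrt{2d\log(2/\delta_t)}$. Here $B$ is an ellipsoid.
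- *Kernel sets* use a constant multiple of $2+\sqrt{2\log(1/\delta_t)}$ as $\mu_t$. For a positive definite kernel matrix, $B$ is again an ellipsoid.

All three satisfy (A1) with $\mu_t=\Theta(\sqrt{\log t})$. For the first, Mills' ratio bounds the derivative of $z=z_{\delta_t/2}$ in $t$ by $2/(tz)$. By the law of the iterated logarithm, all three satisfy (A2) unchanged when $\delta$ is small enough. Our setting also includes radii with $\mu_t$ of order $\sqrt{\log\log t}$, and total variation or type-1 Wasserstein balls, which are polytopes.

Throughout, $c,C>0$ are constants that may change from line to line. They depend only on $p^*$, the norm, the radii and $\gamma$, and **never on $\mathcal Y$**. The same holds for the thresholds implicit in the word "large". By (A1), for large $t$,
$$\frac{\epsilon_t}{4t}\le\epsilon_t-\epsilon_{t+1}\le\frac{\epsilon_t}{2t},\qquad\min_{r\le t}\epsilon_r=\epsilon_t,\qquad\mu_t\le C\mu_{\lceil\sqrt t\rceil},\tag{2}$$
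and $\epsilon_{\lfloor at\rfloor}/\epsilon_t\to a^{-1/2}$ for fixed $a>0$. In particular, $t(\epsilon_{t-j}-\epsilon_t)$ is of order $j\epsilon_t$ as long as $t-j$ is at least a fixed fraction of $t$.

Round $t$ is *covered* if $p^*\in\mathcal P_t$. In a large covered round, $\hat p_t+\epsilon_tB\subseteq\mathcal P_0$, so
$$\sigma_{\mathcal P_t}(y)=\langle\hat p_t,y\rangle+\epsilon_t\sigma_B(y).\tag{3}$$
In every round, the right-hand side is an upper bound for the left.

### 2.2 Stability Estimates

Let $N_t=t\hat p_t$ be the vector of counts and $W_t=N_t-tp^*$. Let $\mathcal F_t$ be the history up to round $t$, and let $e_1,\dots,e_d$ be the standard basis vectors. For $r<u$,
$$u(\hat p_u-\hat p_r)=W_u-W_r-(u-r)(\hat p_r-p^*).\tag{4}$$
Going backwards in time,
$$\hat p_{r-1}-\hat p_r=(\hat p_r-e_{s_r})/(r-1).\tag{5}$$
Given $N_r,\dots,N_t$, the observation $s_r$ has law $\hat p_r$ by exchangeability. Hence $j\mapsto\hat p_{t-j}$ is a martingale conditionally on $N_t$.

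Put $\operatorname{osc}(y)=\max_ky_k-\min_ky_k$. Then $|\langle v,y\rangle|\le C\|v\|\operatorname{osc}(y)$ for $v\in V$, and $|\sigma_B(y)-\sigma_B(y')|\le C\operatorname{osc}(y-y')$. Suppose that $y$ and $y'$ are robust optima over $\mathcal Y$ for two nonempty subsets of $\mathcal P_0$. Neither is strictly smaller than the other in all coordinates, and therefore
$$\|y-y'\|_\infty\le\operatorname{osc}(y-y').\tag{6}$$

Let $\mathcal D=\{e_i-e_j:i\ne j\}$. For a concave function $\Phi$ and a positive integer $R$, define
$$\kappa_R\Phi(v)=\sum_{e\in\mathcal D}\big[2\Phi(v)-\Phi(v+Re)-\Phi(v-Re)\big].$$
Every summand is nonnegative. The next two lemmas say that a change of optimizer requires curvature of the value function, and that there is little curvature at a random count vector.

**Lemma 2.1.** *Let $F(v,y)$ be concave in $v$ and continuous in $y$, and let $\Phi(v)=\min_{y\in\mathcal Y}F(v,y)$. Suppose that $y$ attains $\Phi(v)$ and that $F(v+Re,y')\le F(v+Re,y)-a$ for some $y'\in\mathcal Y$ and $e\in\mathcal D$. Then $a\le\kappa_R\Phi(v)$.*

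*Proof:* We have $\Phi(v+Re)+\Phi(v-Re)\le F(v+Re,y)+F(v-Re,y)-a\le2\Phi(v)-a$. $\square$

**Lemma 2.2.** *If $\Phi$ is concave and $|\Phi(v+e)-\Phi(v)|\le L$ for all $v$ and all $e\in\mathcal D$, then $\mathbb E\,\kappa_R\Phi(N_m)\le CLR^2/\sqrt m$.*

We also use a standard estimate of ballot type.

**Lemma 2.3.** *Let $Z_0=0,Z_1,\dots,Z_n$ be a martingale whose increments are bounded by $b$ and have conditional variance at least $\varsigma>0$. For every $\eta>0$,*
$$\mathbb P(Z_j\ge-j\eta\text{ for all }j\le n)\le C(b,\varsigma)\,(\eta+n^{-1/2}).$$

The variance condition will follow from the fact that a vector $w$ with $\operatorname{osc}(w)=1$ has variance at least $\frac12\min_kq_k$ under a distribution $q$.

### 2.3 Re-solving in Every Round

Define
$$F_t(v,y)=\langle v,y\rangle+t\epsilon_t\sigma_B(y),\qquad\Phi_t(v)=\min_{y\in\mathcal Y}F_t(v,y).$$
Lemma 2.2 applies to $\Phi_t$ with $L=2$.

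**Lemma 2.4.** *There is a constant $C_0$ with the following property. If $t<u$ are large covered rounds and*
$$R\ge D_{t,u}:=C_0\,t\big(\|\hat p_u-\hat p_t\|+\epsilon_t-\epsilon_u\big),$$
*then $\|\bar y_u-\bar y_t\|_\infty\le2\kappa_R\Phi_t(N_t)/R$.*

*Proof:* Let $\omega=\operatorname{osc}(\bar y_u-\bar y_t)$. By (3) and the optimality of $\bar y_u$ in round $u$,
$$F_t(N_t,\bar y_u)-F_t(N_t,\bar y_t)\le t\langle\hat p_t-\hat p_u,\bar y_u-\bar y_t\rangle+t(\epsilon_t-\epsilon_u)\big(\sigma_B(\bar y_u)-\sigma_B(\bar y_t)\big).$$
For suitable $C_0$, this is at most $R\omega/2$. Choose $e\in\mathcal D$ with $\langle e,\bar y_u-\bar y_t\rangle=-\omega$. Lemma 2.1 applies with $a=R\omega/2$, and (6) gives the claim. $\square$

**Theorem 2.5 (Movement of re-solving).** *The plan $y_t=\bar y_t$ satisfies $\mathbb E[M_T;\mathcal C]\le C\sqrt T$.*

*Proof:* Since $D_{t,t+1}\le C$, Lemmas 2.4 and 2.2 bound the contribution of each large round by $C/\sqrt t$. $\square$

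Theorem 4.1 shows that this order is attained.

## 3 Certified Plans over Time

### 3.1 Keeping the Best Certificate

Call round $t$ a *record* if $\widehat J_t<\widehat J_r$ for all $1\le r<t$. The first algorithm changes its decision only at records.

> **Algorithm 1: DRO over Time with an Incumbent**
>
> **Input:** cost set $\mathcal Y$, norm, radii. **Output:** $y_1,\dots,y_T$.
>
> For $t=1,\dots,T$:
> 1. Observe $s_t$ and solve (DRO$_t$).
> 2. If $t$ is a record, set $y_t\leftarrow\bar y_t$. Otherwise set $y_t\leftarrow y_{t-1}$.

The plan is certified: if $r$ is the last record up to round $t$, then $\sigma_{\mathcal Q_t}(y_t)\le\sigma_{\mathcal P_r}(\bar y_r)=\widehat J_r\le\widehat J_t$.

**Theorem 3.1 (Movement bound for every norm).** *Under (A1), Algorithm 1 satisfies $\mathbb E[M_T;\mathcal C]\le C\mu_T\log^2T$ for all $T\ge2$.*

*Proof:* We charge each jump to the record that precedes it. Records before a fixed threshold contribute a constant, so let $t$ be large.

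*Step 1: Records are rare.* We claim that, whenever round $t$ is covered,
$$\mathbb P(t\text{ is a record}\mid N_t)\le C\epsilon_t.\tag{7}$$
Fix $N_t$ and an optimal solution $y$ of (DRO$_t$). If $y$ is a constant vector, then $\widehat J_{t-1}\le\sigma_{\mathcal P_{t-1}}(y)=\widehat J_t$, and $t$ is not a record. Otherwise put $w=y/\operatorname{osc}(y)$ and
$$Z_j=t\langle\hat p_{t-j}-\hat p_t,w\rangle,\qquad0\le j\le n:=\lfloor tp_{\min}/4\rfloor.$$
All entries of $\hat p_t$ are at least $p_{\min}/2$, so those of $\hat p_{t-j}$ are at least $p_{\min}/4$. By (5), $Z$ is a martingale with increments bounded by $2$ and conditional variances at least $p_{\min}/8$. If $t$ is a record, then for $1\le j\le n$,
$$\langle\hat p_{t-j},y\rangle+\epsilon_{t-j}\sigma_B(y)\ge\widehat J_{t-j}>\widehat J_t=\langle\hat p_t,y\rangle+\epsilon_t\sigma_B(y).$$
Thus $Z_j\ge-Cj\epsilon_t$ by (2). Since $n^{-1/2}\le C\epsilon_t$, Lemma 2.3 proves (7).

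*Step 2: The next record is close.* Condition on $\mathcal F_t$ and suppose that $t$ is a covered record. Let $t+\rho$ be the next record, with $\rho=\infty$ if there is none. We claim that
$$\mathbb P(\rho<\infty,\ D_{t,t+\rho}>R\mid\mathcal F_t)\le C/R\qquad\text{for all real }0<R\le1/\epsilon_t.\tag{8}$$
By Step 1, $\bar y_t$ is not constant. Put $w=\bar y_t/\operatorname{osc}(\bar y_t)$. For $j<\rho$,
$$\langle\hat p_{t+j},\bar y_t\rangle+\epsilon_{t+j}\sigma_B(\bar y_t)\ge\widehat J_{t+j}\ge\widehat J_t .$$
As the radii decrease, this gives $\langle\hat p_{t+j}-\hat p_t,w\rangle\ge0$. By (4) and the coverage of round $t$, we obtain $\langle W_{t+j}-W_t,w\rangle\ge-Cj\epsilon_t$. Lemma 2.3 now yields, for $1\le n\le\epsilon_t^{-2}$,
$$\mathbb P(\rho>n\mid\mathcal F_t)\le C/\sqrt n,\qquad\mathbb E[\rho\wedge n\mid\mathcal F_t]\le C\sqrt n.$$
Wald's second identity then gives $\mathbb E[\|W_{t+\rho\wedge n}-W_t\|^2\mid\mathcal F_t]\le C\sqrt n$.

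By (2) and (4), there is $C_1\ge1$ with $D_{t,t+j}\le C_1(\|W_{t+j}-W_t\|+j\epsilon_t)$ for all $j\geq 1$. Take $n=\lfloor R^2/(2C_1)\rfloor$. If $n=0$, then (8) is trivial. Otherwise $C_1n\epsilon_t\le R/2$, and Chebyshev's inequality bounds the probability in (8) by
$$C/\sqrt n+C\sqrt n/R^2\le C/R.$$

*Step 3: Summation over scales.* Let $R$ range over the powers of two in $[1,1/\epsilon_t]$. Apply Lemma 2.4 with the smallest such $R\ge D_{t,t+\rho}$, if there is one. On $\mathcal C\cap\{\rho<\infty\}$, the jump charged to $t$ is then at most
$$\sum_R\mathbf 1\{R=1\text{ or }D_{t,t+\rho}>R/2\}\,\frac{2\kappa_R\Phi_t(N_t)}R+2\cdot\mathbf 1\{D_{t,t+\rho}>1/(2\epsilon_t)\}.$$
We take expectations first given $\mathcal F_t$, using (8), and then given $N_t$, using (7). By Lemma 2.2, the expected charge to round $t$ on $\mathcal C$ is at most
$$C\epsilon_t\Big(\sum_R\frac{\mathbb E\,\kappa_R\Phi_t(N_t)}{R^2}+\epsilon_t\Big)\le C\epsilon_t\Big(\frac{\log t}{\sqrt t}+\epsilon_t\Big)\le\frac{C\mu_t\log t}t .$$
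Summing over $t\le T$ proves the theorem. $\square$

### 3.2 Intersecting Polyhedral Sets

One logarithm in Theorem 3.1 comes from the sum over scales, because the estimate can drift far between two records. For polytopes this can be avoided by remembering the best bound for each facet. These bounds change rarely, and by only $O(1/t)$ at a time.

Let $B=\{v\in V:Av\le\mathbf 1\}$, where the rows of $A$ are nonzero vectors in $V$. Divide the rounds into epochs starting at $m_1=1$ and $m_{i+1}=\lceil(1+\theta)m_i\rceil$. The constant $\theta\in(0,1]$ depends only on $A$ and is fixed below. Minima of vectors are taken componentwise.

> **Algorithm 2: DRO over Time with Intersected Sets**
>
> **Input:** cost set $\mathcal Y$, matrix $A$, radii. **Output:** $y_1,\dots,y_T$.
>
> For $t=1,\dots,T$, with $m$ the first round of the current epoch:
> 1. Observe $s_t$ and set $\beta_t\leftarrow\min_{m\le r\le t}(A\hat p_r+\epsilon_r\mathbf 1)$.
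> 2. Set $\mathcal Q'_t\leftarrow\{p\in\mathcal P_0:Ap\le\beta_t\}$.
> 3. If $t=m$, or if $\beta_t\ne\beta_{t-1}$ and $\mathcal Q'_t\ne\emptyset$, choose $y_t\in\arg\min_{y\in\mathcal Y}\sigma_{\mathcal Q'_t}(y)$. Otherwise set $y_t\leftarrow y_{t-1}$.

Since $\mathcal Q_t\subseteq\mathcal Q'_t\subseteq\mathcal P_t$, the plan is certified, with (1) holding vacuously if $\mathcal Q_t'$ is empty. For confidence intervals, the algorithm simply stores the tightest interval endpoints of the current epoch.

The analysis uses an extension of the worst-case cost to all right-hand sides, including infeasible ones.

**Lemma 3.2.** *There are constants $L,\Lambda>0$, depending only on $A$, and a continuous function $\Psi(\beta,y)$, defined for all $\beta$ and all $y\in[-1,1]^d$, with the following properties.*

1. *$\Psi(\beta,y)=\max\{\langle p,y\rangle:\sum_kp_k=1,\ Ap\le\beta\}$ whenever this program is feasible.*
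2. *In $\beta$, the function $\Psi$ is concave, nondecreasing and $L$-Lipschitz for $\|\cdot\|_\infty$.*
3. *$\Psi(\beta+Av,y)=\Psi(\beta,y)+\langle v,y\rangle$ for all $v\in V$.*
4. *For all $y,y'$, the function $\beta\mapsto\Psi(\beta,y')-\Psi(\beta,y)$ is Lipschitz for $\|\cdot\|_\infty$ with constant $\Lambda\operatorname{osc}(y'-y)$.*

Set $\alpha=\max_{e\in\mathcal D}\|Ae\|_\infty$ and $\theta=\min\{1,1/(2\Lambda\alpha)\}$.

**Theorem 3.3 (Movement bound for polytopes).** *Under (A1), Algorithm 2 satisfies $\mathbb E[M_T;\mathcal C]\le C\mu_T\log T$ for all $T\ge2$. The expected number of robust problems it solves on $\mathcal C$ is at most $C\mu_T\sqrt T$.*

*Proof:* Let $t$ and $t+1\le T$ belong to an epoch starting at a large $m$. We view the problem in round $t$ as a function of the counts at the start of the epoch. Define
$$\beta(v)=\min_{m\le r\le t}\Big(\frac{A(v+N_r-N_m)}r+\epsilon_r\mathbf 1\Big),\qquad F(v,y)=t\,\Psi(\beta(v),y),$$
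and let $\Phi(v)=\min_{y\in\mathcal Y}F(v,y)$. Then $\beta(N_m)=\beta_t$. The functions $F$ and $\Phi$ depend only on $s_{m+1},\dots,s_t$. By property 2, they are concave in $v$, and they change by at most $2L\alpha$ when $v$ is shifted by an element of $\mathcal D$.

*Size of a jump.* On $\mathcal C$, the program in property 1 is feasible for $\beta_t$ and $\beta_{t+1}$, and its feasible sets lie in $\mathcal P_0$. Hence $y_t$ minimizes $\Psi(\beta_t,\cdot)$ and $y_{t+1}$ minimizes $\Psi(\beta_{t+1},\cdot)$. Put $\omega=\operatorname{osc}(y_{t+1}-y_t)$ and choose $e\in\mathcal D$ with $\langle e,y_{t+1}-y_t\rangle=-\omega$.

A running minimum moves by no more than the underlying sequence, so $\|\beta_{t+1}-\beta_t\|_\infty\le C_2/t$ for some constant $C_2$. Also $0\le1/r-1/t\le\theta/t$ for $m\le r\le t$. Therefore
$$\big\|\beta(N_m+Re)-\beta_{t+1}-RAe/t\big\|_\infty\le(C_2+R\alpha\theta)/t.$$
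Properties 3 and 4 and the optimality of $y_{t+1}$ give
$$F(N_m+Re,y_{t+1})-F(N_m+Re,y_t)\le-R\omega+\Lambda(C_2+R\alpha\theta)\omega\le-\omega$$
for the constant $R=\lceil2\Lambda C_2\rceil+2$. By Lemma 2.1 and (6),
$$\|y_{t+1}-y_t\|_\infty\le\kappa_R\Phi(N_m)\qquad\text{on }\mathcal C.\tag{9}$$

*Probability of a solve.* If $\beta_{t+1}\ne\beta_t$, then some row $a$ of $A$ satisfies
$$\langle a,\hat p_{t+1}\rangle+\epsilon_{t+1}<\langle a,\hat p_r\rangle+\epsilon_r\qquad\text{for all }m\le r\le t.$$
On $\mathcal C$, equations (2) and (4) then imply
$$\langle a,W_{t+1}-W_{t+1-j}\rangle\le Cj\epsilon_t\qquad\text{for all }0\le j\le t+1-m.$$
Let $E_t$ be the event that this last statement holds for some row. It depends only on $s_{m+1},\dots,s_{t+1}$. Lemma 2.3, applied to these observations in reverse order, gives $\mathbb P(E_t)\le C(\epsilon_t+(t+1-m)^{-1/2})$. These probabilities sum to at most $C\mu_T\sqrt m$ over the epoch. Since the epochs grow geometrically, the bound on the number of solves follows.

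*Total movement.* The pair $(E_t,\Phi)$ is independent of $N_m$. By (9) and Lemma 2.2,
$$\mathbb E\big[\|y_{t+1}-y_t\|_\infty;\mathcal C\big]\le\mathbb E\big[\mathbf 1_{E_t}\kappa_R\Phi(N_m)\big]\le C\,\mathbb P(E_t)/\sqrt m.$$
Each epoch therefore contributes at most $C\mu_T$, including a jump of at most $2$ at its start. There are $O(\log T)$ epochs. $\square$

For a fixed finite decision set, the smaller rate extends to all norms.

**Corollary 3.4 (Finitely many decisions).** *Assume (A1) and let $\mathcal Y$ be finite. For every norm, there is an online certified plan whose expected number of changes on $\mathcal C$ is $O(\mu_T\log T)$. Here the constant may depend on $\mathcal Y$.*

*Proof:* The polytope
$$B'=\big\{v\in V:|\langle v,y\rangle|\le\sigma_B(y)\text{ for all }y\in\mathcal Y\cup\{e_1,\dots,e_d\}\big\}$$
contains $B$, and $\sigma_{B'}=\sigma_B$ on $\mathcal Y$. Run Algorithm 2 with $B'$. Whenever $\hat p_t+\epsilon_tB'\subseteq\mathcal P_0$, the values of (DRO$_t$) for $B$ and $B'$ agree, so its decision satisfies (1) for $B$. In the remaining rounds use $\bar y_t$. On $\mathcal C$ there are boundedly many such rounds, and coverage for $B'$ holds as well. Theorem 3.3 applies, and every change costs at least the minimal distance between points of $\mathcal Y$. $\square$

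Certification also preserves a regret bound of the kind proved by Aigner et al. On $\mathcal C$, any certified plan satisfies
$$\sigma_{\mathcal P_{t+1}}(y_t)\le\langle p^*,y_t\rangle+C\epsilon_t\le\widehat J_t+C\epsilon_t\le\widehat J_{t+1}+C\epsilon_t .$$
Implementing $y_t$ in the following round thus gives average dynamic regret $O(\mu_T/\sqrt T)$.

## 4 Lower Bounds

In this section we assume (A1) and (A2). Plans may be randomized and may depend on $p^*$ and on all future observations.

### 4.1 Two Decisions

Let $y^\circ=e_1-p_1^*\mathbf 1$ and $\mathcal Y=\{y^\circ,-y^\circ\}$. Each change costs at least $1$. The process $X_t=\langle W_t,y^\circ\rangle=N_{t,1}-tp_1^*$ is a centered binomial random walk. In large covered rounds,
$$\sigma_{\mathcal P_t}(\pm y^\circ)=\pm X_t/t+\epsilon_t\sigma_B(y^\circ).$$
We say that a plan *disagrees* in round $t$ if $\langle W_t,y_t\rangle>0$. Re-solving does not disagree in any large covered round.

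**Theorem 4.1 (Lower bound for every norm).** *On this instance and for large $T$, re-solving has $\mathbb E[M_T;\mathcal C]\ge c\sqrt T$, and every certified plan has $\mathbb E[M_T;\mathcal C]\ge c\mu_T\log T$.*

The proof compares how often the walk changes sign with how often a certified plan can ignore that sign.

**Lemma 4.2.** *There are constants $c_0>0$ and $h_0\in\mathbb N$ such that the following holds for large $m$ and integers $h_0\le h\le m$. Put $t_i=m+ih$, and let $U$ count the indices $0\le i<\lfloor m/h\rfloor$ with $X_{t_i}>0>X_{t_{i+1}}$. Then $\mathbb E[U;\mathcal C_\gamma]\ge c_0\sqrt{m/h}$.*

**Lemma 4.3.** *There is a constant $C_3$ such that, for every certified plan and large $t$, the probability that $\mathcal C_\gamma$ holds and the plan disagrees in round $t$ is at most $C_3/\mu_t$.*

*Proof of Theorem 4.1:* The first claim is Lemma 4.2 with $m=\lfloor T/2\rfloor$ and $h=h_0$.

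For the second, fix a constant $\Gamma$ and take $h=\lfloor\Gamma m/\mu_m^2\rfloor$. This lies in $[h_0,m]$ for large $m$. Each index counted by $U$ forces a change between $t_i$ and $t_{i+1}$, unless the plan disagrees at one of these two rounds. The expected number of changes in $[m,2m]$ on $\mathcal C_\gamma$ is therefore at least
$$c_0\sqrt{\frac mh}-\frac{2m}h\cdot\frac{C_3}{\mu_m}\ge\mu_m\Big(\frac{c_0}{\sqrt\Gamma}-\frac{4C_3}\Gamma\Big).$$
For sufficiently large $\Gamma$, this is at least $c\mu_m$. Sum over the powers of two $m\in[\sqrt T,T/2]$ and use (2). $\square$

The online gradient method of Aigner et al. (their Algorithm 2) can move much more than re-solving does. Take this instance with $d=2$, uniform $p^*$ and confidence intervals. Its prescribed step size is of order $\log T/\sqrt T$, while the sets have width $O(\sqrt{\log T/T})$ for $t\ge T/2$. On $\mathcal C_\gamma$ and for large $T$, each projected step thus reaches the endpoint that is worst for the previous decision, strictly beyond $p^*$. The decision then flips in every round of the second half of the horizon.

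### 4.2 Ellipsoids

Let $d\ge3$, and suppose that the norm comes from an inner product $(\cdot,\cdot)$ on $V$. Put $b=\max_k\|e_k-p^*\|$. The decisions are the unit vectors $\nu\in V$, with costs
$$y^\nu_k=-(\nu,e_k-p^*)/b.$$
Then $\langle p,y^\nu\rangle=-(\nu,p-p^*)/b$ for $p\in\mathcal P_0$, and $\|y^\nu-y^{\nu'}\|_\infty\ge c\|\nu-\nu'\|$.

**Theorem 4.4 (Lower bound for ellipsoids).** *On this instance and for large $T$, every certified plan has $\mathbb E[M_T;\mathcal C]\ge c\mu_T\log^2T$.*

*Proof:* Let $g_t=\epsilon_t-\|\hat p_t-p^*\|$ be the signed distance from $p^*$ to the boundary of the $t$-th ball. Call $t$ a *low* if $g_t<g_r$ for all $r<t$. If $W_t\ne0$, put $\nu_t=W_t/\|W_t\|$.

*Step 1: The decision at a low is forced.* Let $t$ be a large low with $g_t>0$ and $W_t\ne0$. By (3), $\widehat J_t=g_t/b$. For a unit vector $\nu\ne\nu_t$, the point $p^*-g_t\nu$ lies in the interior of each of the first $t$ balls. For the earlier balls this follows from $g_t<g_r$, and for the last one from the strict triangle inequality. The last ball lies in $\mathcal P_0$, so this point is interior to $\mathcal Q_t$. Hence $\sigma_{\mathcal Q_t}(y^\nu)>g_t/b$, and every certified plan has $y_t=y^{\nu_t}$.

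*Step 2: There are many lows.* Put $\Gamma=\lceil16/\gamma^2\rceil$. The covariance of $W_1$ is nondegenerate on $V$, and Brownian motion in dimension at least two does not return to the origin. By Donsker's theorem, there is $a>0$ such that, for large $m$,
$$a\sqrt m\le\|W_t\|\le\sqrt m/a\tag{10}$$
holds for all $m\le t\le\Gamma m$ with probability at least $1-\mathbb P(\mathcal C_\gamma)/2$.

On $\mathcal C_\gamma$ we have $\min_{r\le m}g_r\ge\gamma\epsilon_m$, whereas $g_{\Gamma m}\le\epsilon_{\Gamma m}\le\gamma\epsilon_m/2$. In between, $|g_{t+1}-g_t|\le C/m$. Thus there are at least $cm\epsilon_m=c\mu_m\sqrt m$ lows in $(m,\Gamma m]$.

Call a low in this range *good* if it satisfies (10). This property is $\mathcal F_t$-measurable, and it implies $g_t>0$ because $\mu_m\to\infty$. We have shown that the expected number of good lows is at least $c\mu_m\sqrt m$.

*Step 3: The sideways displacement until the next low has a heavy tail.* Condition on $\mathcal F_t$, where $t$ is a good low, and let $t+\rho$ be the next low. Choose a unit vector $\nu^\perp\in V$ orthogonal to $\nu_t$, and set
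$$\xi_j=(\nu_t,W_{t+j}-W_t),\qquad\zeta_j=(\nu^\perp,W_{t+j}-W_t),\qquad n=\lfloor m^{1/5}\rfloor.$$
By (2) and (10), uniformly for $j\le n$,
$$\begin{aligned}(t+j)(g_t-g_{t+j})&=\|W_{t+j}\|-\|W_t\|-\frac jt\|W_t\|+(t+j)(\epsilon_t-\epsilon_{t+j})\\&=\xi_j+O\big((n^2+n\mu_m)/\sqrt m\big)=\xi_j+o(1).\end{aligned}\tag{11}$$
Since $p^*$ is interior to the simplex, there is $c_1>0$ such that every unit vector $\nu$ has $(\nu,e_k-p^*)\le-2c_1$ for some $k$. For large $m$ and $j\le n$, equation (11) shows that $t+j$ is not a low if $\xi_j\le-c_1$, and that $\rho\le j$ if $\xi_j\ge1$.

We claim that, for a sufficiently large constant $R_0$ and all integers $R_0\le R\le n^{1/3}$,
$$\mathbb P(\rho\le n,\ |\zeta_\rho|\ge R\mid\mathcal F_t)\ge c/R.\tag{12}$$

With probability at least $p_{\min}$, we have $\xi_1\le-2c_1$. Given this, let $\tau$ be the first $j\ge1$ with $\xi_j\notin(-R,-c_1)$, and put $Y=-\xi_\tau-c_1\in[-b,R+b]$. Optional stopping gives $c_1\le\mathbb EY\le b$. As $Y\le0$ unless $\xi_\tau\le-R$, the latter event has probability at least $c_1/(R+b)$. Moreover, Wald's second identity gives
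$$\mathbb E[\tau-1]\le C\,\mathbb EY^2\le C(R+b)\,\mathbb E|Y|\le CR.$$
Thus $\mathbb P(\tau>n/2)\le CR/n\le C/R^2$. Altogether, with probability at least $c/R$, the walk $\xi$ reaches $-R$ at a time $\tau\le n/2$ without producing a low.

On this event, assume $\zeta_\tau\ge0$, and otherwise reflect the second coordinate in what follows. Consider the polygonal path that goes from $(0,0)$ to $(0,2R)$ in time $R^2/2$, and then to $(2R,2R)$ in the same time. With probability at least $c$, the process $(\xi_{\tau+j}-\xi_\tau,\zeta_{\tau+j}-\zeta_\tau)$ stays within $R/4$ of this path for all $j\le R^2$. This follows from Donsker's theorem and the full support of Wiener measure. The constant is uniform in $(\nu_t,\nu^\perp)$, because the rescaled target paths in $V$ form a compact family.

During the first leg, $\xi\le-3R/4$, so no low occurs. During the second leg, $\zeta\ge R$, and at its end $\xi\ge3R/4-b\ge1$. Since $\tau+R^2\le n$, the next low occurs during the second leg. This proves (12). Summing over $R$ yields
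$$\mathbb E\big[|\zeta_\rho|;\ \rho\le n\mid\mathcal F_t\big]\ge c\log m.\tag{13}$$

*Step 4: Summation.* Suppose that $\rho\le n$, and put $u=t+\rho$. Then $0<\|W_u\|\le2\sqrt m/a$, so $g_u>0$ and all rounds up to $u$ are covered. Step 1 applies at both $t$ and $u$, and gives
$$\|y_u-y_t\|_\infty\ge c\|\nu_u-\nu_t\|\ge c|\zeta_\rho|/\sqrt m.$$
Given $\mathcal F_u$, with probability $\mathbb P(\mathcal C_\gamma)$ we have $\|W_{u+j}-W_u\|\le(1-\gamma)\mu_j\sqrt j$ for all $j\ge1$. Since $\|W_u\|\le\gamma\mu_m\sqrt m$ for large $m$, all later rounds are then covered too, and $\mathcal C$ holds.

By (13), the expected movement on $\mathcal C$ between a good low and the next low is therefore at least $c\log m/\sqrt m$. These time intervals do not overlap. By Step 2, the good lows in $(m,\Gamma m]$ contribute at least $c\mu_m\log m$ in expectation. Summing over the powers $m=\Gamma^i\in[\sqrt T,T/(2\Gamma)]$ and using (2) proves the theorem. $\square$

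## 5 Conclusion

All guarantees of DRO over time can be kept with polylogarithmic movement, without convexity or a gap between the best decisions. Keeping the best certificate is optimal for ellipsoids with at least three scenarios. For polytopes, intersecting the sets is optimal and saves one logarithmic factor. This determines the worst-case order of movement for all three families of Aigner et al.

The bounds are sharp in the horizon. We have not optimized their dependence on the number of scenarios or on $p_{\min}$. Both hard instances are nonconvex, and it remains open whether convex problems admit smaller rates. The optimal rate for norms that are neither polyhedral nor Euclidean is also open, within the factor $\log T$ left by Theorems 3.1 and 4.1.

## Appendix

### A.1 Proofs of the Stability Estimates

*Proof of Lemma 2.2:* Fix $e=e_i-e_j$ and put $\psi(v)=\Phi(v+Re)-\Phi(v)$, so that $|\psi|\le LR$. The summand of $\kappa_R\Phi(v)$ belonging to $e$ equals $\psi(v-Re)-\psi(v)$. Its expectation at $N_m$ is at most
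$$2LR\,d_{\rm TV}(N_m,N_m-Re)\le2LR^2\,d_{\rm TV}(N_m,N_m+e).$$
Condition on the counts of all scenarios other than $i$ and $j$. Then $N_{m,i}$ is binomial with $n=N_{m,i}+N_{m,j}$ trials and parameter $p_i^*/(p_i^*+p_j^*)$. This law is unimodal, so its distance to its unit shift equals its largest atom, which is at most $C(n+1)^{-1/2}$. Finally, $\mathbb E(n+1)^{-1}\le1/((m+1)(p_i^*+p_j^*))$, and Jensen's inequality gives the claim. $\square$

*Proof of Lemma 2.3:* Put $H=\min\{\sqrt n,\varsigma/(4\eta)\}$. It suffices to prove the bound $C(b,\varsigma)/H$, so we may assume $H\ge6b$. Since $\varsigma\le b^2$, this implies $\eta\le b$.

Let $Y_j=Z_j+j\eta+b$, and let $\tau$ be the first $j$ with $Y_j\notin[b,H/2]$. Up to time $\tau$, we have $Y_j\in[0,H]$. The function $\phi(x)=2x/H-x^2/H^2$ is nonnegative and increasing on this interval. Before $\tau$, the conditional drift of $\phi(Y_j)$ is at most $2\eta/H-\varsigma/H^2\le-\varsigma/(2H^2)$. Hence
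$$\mathbb E\,\phi(Y_{\tau\wedge n})+\frac{\varsigma}{2H^2}\,\mathbb E[\tau\wedge n]\le\phi(b)\le\frac{2b}H.$$
The event in the lemma implies that $\tau>n$ or that $\phi(Y_{\tau\wedge n})\ge3/4$. By Markov's inequality, its probability is at most $4bH/(\varsigma n)+8b/(3H)$. Since $n\ge H^2$, the claim follows. $\square$

*Proof of Lemma 3.2:* Define
$$\Psi(\beta,y)=\max\Big\{\langle p,y\rangle-Lz:\ \sum_kp_k=1,\ z\ge0,\ Ap\le\beta+z\mathbf 1\Big\}.$$
This program is always feasible. Its dual is
$$\min\big\{\lambda_0+\langle\lambda,\beta\rangle:\ A^\top\lambda+\lambda_0\mathbf 1=y,\ \lambda\ge0,\ \|\lambda\|_1\le L\big\}.$$
Without the last constraint, this is the dual of the program in property 1, and it is feasible for every $y$ because $B$ is bounded. Its basic solutions are obtained from $y$ by finitely many linear maps. Choose $L$ so that all of them satisfy $\|\lambda\|_1\le L$ for $y\in[-2,2]^d$. Then $\Psi$ is finite for these $y$, and the dual formula gives properties 1 and 2. As $\Psi$ is convex in $y$, it is continuous for $y\in(-2,2)^d$. Property 3 follows by translating $p$.

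For property 4 we use the sensitivity theorem of linear programming (Schrijver, 1986, Theorem 10.5). It provides a constant $\Lambda$, depending only on the constraint matrix and not on the objective, with the following property. If the optimum is finite for two right-hand sides $\beta$ and $\beta'$, then each optimal solution for $\beta$ lies within $\ell_1$-distance $\Lambda\|\beta-\beta'\|_\infty$ of an optimal solution for $\beta'$.

At almost every $y\in(-2,2)^d$, both $\Psi(\beta,\cdot)$ and $\Psi(\beta',\cdot)$ are differentiable, and each gradient equals the $p$-part of every corresponding optimal solution. The gradient of their difference therefore lies in $V$ and has $\ell_1$-norm at most $\Lambda\|\beta-\beta'\|_\infty$. For $v\in V$ we have $|\langle v,w\rangle|\le\|v\|_1\operatorname{osc}(w)$. Integrating along almost every segment and using continuity proves property 4. $\square$

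### A.2 Proofs for the Lower Bound with Two Decisions

*Proof of Lemma 4.2:* Let $k=\lfloor m/h\rfloor$, and define
$$E_i=\big\{0<X_{t_i}\le\sqrt h,\ X_{t_{i+1}}-X_{t_i}<-\sqrt h\big\},\qquad U'=\sum_{0\le i<k}\mathbf 1_{E_i}\le U.$$
The atoms of $X_j$ are at most $C/\sqrt j$. Hence $\mathbb P(E_i)\le C/\sqrt k$, and $\mathbb P(E_i\cap E_j)\le C/\sqrt{k(j-i)}$ for $i<j$. It follows that $\mathbb E[(U')^2]\le Ck$.

Fix $n$, and let $m\ge2n^2$ be large. Given $\mathcal F_n$, the first condition of $E_i$ requires $X_{t_i}-X_n$ to lie in an interval of length $\sqrt h$ inside $[-2\sqrt m,2\sqrt m]$. By the local limit theorem, this has probability at least $c\sqrt{h/m}$. By the central limit theorem, the second condition has probability at least $c$ for $h\ge h_0$. Thus $\mathbb E[U'\mid\mathcal F_n]\ge c\sqrt k$, with $c$ and $h_0$ independent of $n$.

Let $\mathcal C_\gamma^n\in\mathcal F_n$ be the event that the inequalities defining $\mathcal C_\gamma$ hold up to round $n$. By Cauchy–Schwarz,
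$$\mathbb E[U';\mathcal C_\gamma]\ge c\sqrt k\;\mathbb P(\mathcal C_\gamma)-C\sqrt{k\,\mathbb P(\mathcal C_\gamma^n\setminus\mathcal C_\gamma)}.$$
Since $\mathcal C^n_\gamma$ decreases to $\mathcal C_\gamma$, a sufficiently large fixed $n$ makes the second term at most half of the first. $\square$

*Proof of Lemma 4.3:* Put $\ell=|X_t|/(t\sigma_B(y^\circ))$. On $\mathcal C_\gamma$ we have $\ell\le\epsilon_t$. Suppose that
$$\|\hat p_r-\hat p_t\|\le\epsilon_r-\epsilon_t+\ell\qquad\text{for all }r<t.\tag{14}$$
Then $\mathcal Q_t\supseteq\hat p_t+(\epsilon_t-\ell)B$. A disagreeing decision would have
$$\sigma_{\mathcal Q_t}(y_t)\ge|X_t|/t+(\epsilon_t-\ell)\sigma_B(y^\circ)=\epsilon_t\sigma_B(y^\circ)>\widehat J_t,$$
contrary to (1). So disagreement requires (14) to fail.

For large $t$ and $r\le\gamma^2t/5$, we have $\gamma\epsilon_r\ge2\epsilon_t$. On $\mathcal C_\gamma$, the triangle inequality shows that such $r$ satisfy (14). A failure must therefore occur at some $r=t-j>\gamma^2t/5$. By (2) and the equivalence of norms, one of the $2d$ processes $Z_j=\pm t(\hat p_{t-j}-\hat p_t)_k$ then satisfies
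$$Z_j\ge c_2\big(j\epsilon_t+|X_t|\big)$$
for some $j$ in this range, where $c_2>0$ is a constant.

Given $N_t$, each of these processes is a martingale with increments bounded by $b=5/\gamma^2$ in this range, by (5). By Hoeffding's lemma, $\exp(\lambda Z_j-\lambda^2b^2j/2)$ is a supermartingale. Take $\lambda=2c_2\epsilon_t/b^2$. The maximal inequality bounds the conditional probability that any of the $2d$ processes reaches its boundary by $2d\exp(-c\epsilon_t|X_t|)$. Finally, $X_t$ takes values in a translate of $\mathbb Z$ and has atoms at most $C/\sqrt t$, so
$$\mathbb E\exp(-c\epsilon_t|X_t|)\le\frac C{\epsilon_t\sqrt t}=\frac C{\mu_t}.\qquad\square$$
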